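# Deciding Mixed Logical and Algebraic Specifications of Finite-State Processes: Stable Failures versus Failure Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed specification describes a system partly by temporal formulae and partly by comparison with given processes. We study the modal μ-calculus, which includes CTL and CTL\*, extended with atoms stating that the current state lies above, or below, a given finite process in a testing preorder. The atoms may be negated and nested under fixed points, and the resulting logic is strictly more expressive than the μ-calculus. We work with finite-state processes over finite alphabets, with internal actions allowed. We show that consistency and entailment are decidable for the trace, stable failure, readiness, and ready trace preorders. For the failure trace preorder both problems are undecidable, but consistency is decidable when the "above" atoms occur only positively. In particular, one can decide whether a CTL, CTL\*, or μ-calculus formula holds in every finite-state process that passes the same failure trace tests as a given one.

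**Keywords:** model checking, model-based testing, mixed specification, stable failure, failure trace, computation tree logic, μ-calculus, decidability

## 1 Introduction

There are two established ways of saying what a reactive system should do. A logical specification lists properties in a temporal logic and is verified by model checking. An algebraic specification is itself a process, and an implementation is compared with it through the tests that the two can pass. Logic suits loose requirements such as liveness, while processes suit behaviour that is known in detail.

A large design usually needs both. We may require that a device can always be reset, that it never retries forever, and that after each reset it is indistinguishable by testing from a reference protocol. We then want to know whether any implementation meets these requirements, and what else all such implementations guarantee.

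Bruda, Singh, Uddin, Zhang, and Zuo [3] point out the lack of an algorithm for such mixed specifications. They propose to obtain one by converting CTL formulae into failure trace tests and back. Conversion cannot succeed in general: some CTL formulae separate processes that pass the same tests, and passing all the tests that a given process passes is not a μ-calculus property (Section 3).

In this paper we solve the problem without converting either kind of specification into the other. We add processes to the μ-calculus as atomic lower and upper bounds on the current state, and ask whether a formula is satisfied by some finite-state process. The answer depends on the preorder:

| Preorder | Lower bounds occur positively | Arbitrary formulae |
|---|---|---|
| traces, stable failures, readiness, ready traces | decidable | decidable |
| failure traces | decidable | undecidable |

Two difficulties have to be overcome. A lower bound imposes infinitely many demands, which finitely many states must share without violating any liveness requirement. A negated lower bound asks for one observation that all the nondeterministic branches avoid, so these branches cannot be constructed independently. We treat the first difficulty with a game on sets of automaton states. For the second we show that each state needs to remember only boundedly many forbidden words, and we eliminate these words one at a time. The bound is lost for failure traces, where one transition can be observed in several ways.

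Section 2 gives the preliminaries and Section 3 reviews previous work. Section 4 converts specifications into a combinatorial form called a scheme. Section 5 proves the main theorem, and Section 6 concludes. Known results are stated as Propositions; the Theorem, Lemmata, and Corollary are proved here.

## 2 Preliminaries

The derivative of a language $L$ by a word $u$ is $u^{-1}L=\{v:uv\in L\}$. A regular language has finitely many derivatives.

### 2.1 Labeled Transition Systems and Testing Preorders

Let $A$ be a finite set of visible actions, let $\tau\notin A$ be the internal action, and put $A_\tau=A\cup\{\tau\}$. A *process* is a **finite** transition system with labels in $A_\tau$ and an initial state. We identify a state with the process that starts there. The set of labels leaving $s$ is $\mathrm{en}(s)$. The set $\mathrm{Tr}(s)$ of *traces* consists of the label sequences of the finite paths from $s$, with $\tau$ erased.

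A set $Y\subseteq A_\tau$ is *stable* if $\tau\notin Y$. Put $\mathrm{Ref}(Y)=\{X\subseteq A:X\cap Y=\emptyset\}$ and $\mathrm{Rdy}(Y)=\{Y\}$ when $Y$ is stable. Both sets are empty otherwise.

A *semantics* specifies what an observer may record, using a finite alphabet $\Gamma$. When action $a$ is performed in a state with enabled set $Y$, the observer records a letter from a nonempty set $\mathrm{step}(Y,a)$. The observer may finish by recording a letter from $\mathrm{end}(Y)$. Each step letter determines its action, and no step letter is an end letter. The standard examples [10] are as follows.

| Semantics | $\mathrm{step}(Y,a)$ | $\mathrm{end}(Y)$ |
|---|---|---|
| traces | $\{a\}$ | $\emptyset$ |
| stable failures | $\{a\}$ | $\mathrm{Ref}(Y)$ |
| readiness | $\{a\}$ | $\mathrm{Rdy}(Y)$ |
| ready traces | $\{(Y,a)\}$ if $Y$ is stable, else $\{(\bullet,a)\}$ | $\mathrm{Rdy}(Y)$ |
| failure traces | $\{(X,a):X\in\mathrm{Ref}(Y)\cup\{\bullet\}\}$ | $\mathrm{Ref}(Y)$ |

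A semantics is *single-valued* if every set $\mathrm{step}(Y,a)$ is a singleton. The first four are single-valued.

The *observed form* of a process is the following process over $\Gamma$. Internal transitions are kept. Each visible transition $s\xrightarrow{a}s'$ is replaced by the transitions $s\xrightarrow{\gamma}s'$ with $\gamma\in\mathrm{step}(\mathrm{en}(s),a)$. For each $\gamma\in\mathrm{end}(\mathrm{en}(s))$, a $\gamma$-transition leads from $s$ to a new deadlocked state. We write $O(s)$ for the traces of $s$ in the observed form, and $p\sqsubseteq p'$ for $O(p)\subseteq O(p')$. Each $O(s)$ is regular and prefix-closed.

For failure traces, observations are Langerak's sequential tests [15], with consecutive refusals merged. A set $X$ stands for offering the actions of $X$ and detecting deadlock, and $\bullet$ stands for omitting this experiment. Thus $p\sqsubseteq p'$ says that $p'$ may pass every failure trace test that $p$ may pass.

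### 2.2 Temporal Logic

We use the modal μ-calculus, with Boolean connectives, modalities $\langle\alpha\rangle$ and $[\alpha]$ for $\alpha\in A_\tau$, and least and greatest fixed points. CTL and CTL\* translate effectively into it [8]. Formulae may also contain atomic propositions, interpreted by a valuation on states.

The following is the automaton normal form of Janin and Walukiewicz. The finite labeled process in it is the product of the given process with a positional winning strategy.

**Proposition 1 [9, 12].** *From a μ-calculus formula $f$ one can compute, in elementary time, a finite set $Q$, an element $q_0\in Q$, priorities $\mathrm{pr}:Q\to\mathbb N$, and sets $\delta(q)$ of pairs $(Z,D)$, where $Z$ is a set of propositions and $D\subseteq A_\tau\times Q$, with the following property.*

*A process with a valuation satisfies $f$ if and only if it is strongly bisimilar, respecting valuations, to a process with a labeling $\ell$ of its states by $Q$ such that:*

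1. *the initial state is labeled $q_0$;*
2. *for each state $s$, the valuation $Z$ at $s$ and the set $D=\{(\alpha,\ell(s')):s\xrightarrow{\alpha}s'\}$ satisfy $(Z,D)\in\delta(\ell(s))$;*
3. *the largest priority on every cycle is even.*

We need three more standard facts.

**Proposition 2.**

1. [20] *Satisfiability of the μ-calculus is decidable, and every satisfiable formula has a finite model.*
2. [4] *In a game on a finite graph, with a winning condition given by an ω-automaton, the winner has a finite-memory winning strategy. The winner and the strategy are computable in elementary time.*
3. [1] *Let $C[p]$ be the parallel composition of $p$ with a fixed process, synchronizing on a fixed set of actions and then hiding a fixed set of actions. For every μ-calculus formula $g$ one can compute a μ-calculus formula $g/C$ such that $C[p]\models g$ if and only if $p\models g/C$.*

### 2.3 Mixed Specifications

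**Definition 1.** MIXED SPECIFICATIONS: Fix a semantics. A *mixed specification* is a closed μ-calculus formula whose atoms are $\mathsf{above}(P)$ and $\mathsf{below}(P)$, for processes $P$, where
$$s\models\mathsf{above}(P)\iff P\sqsubseteq s,\qquad s\models\mathsf{below}(P)\iff s\sqsubseteq P.$$
It is *positive* if every $\mathsf{above}$ atom occurs under an even number of negations. It is *consistent* if some process satisfies it. We say that $f$ *entails* $g$ if $f\wedge\neg g$ is not consistent.

The atom $\mathsf{below}(P)$ says that no path produces an observation in the regular language $\Gamma^*\setminus O(P)$. This is the negation of a regular reachability property, and so is effectively expressible in the μ-calculus. We assume from now on that all $\mathsf{below}$ atoms have been replaced in this way.

**Example 1.** A COFFEE MACHINE THAT CANNOT BE BUILT: Write $;$ for action prefix and $\Box$ for choice, and omit a final $\mathrm{stop}$. Let $M=\mathrm{bang};M\ \Box\ \mathrm{coffee}$. Under the trace semantics, consider
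$$\mathsf{above}(M)\wedge\mu Z.[\mathrm{bang}]Z.$$
Coffee must be possible after any number of hits, but the machine cannot be hit forever. Every finite set of traces of $M$ is compatible with the second conjunct. Yet a finite machine with all these traces has a cycle of hits, so the specification is inconsistent. It is therefore not enough to check the required observations separately.

## 3 Previous Work

The problem comes from Bruda et al. [3], whose main theorem asserts that every CTL formula has an equivalent failure trace test. This does not hold as stated. The processes
$$a;(b;c\ \Box\ b;d)\qquad\text{and}\qquad a;b;c\ \Box\ a;b;d$$
have the same failure traces. Only the first satisfies $\mathsf{EX}(\mathsf{EX}\,c\wedge\mathsf{EX}\,d)$, where an action holds at the states that enable it. We must also distinguish stable failures from failure traces, which [3] identifies. The two coffee machines in its first example have the same stable failures but different failure traces.

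Nor can lower bounds be converted into formulae. Let $x_n$ have as traces all the words over $\{b,c\}$ that do not begin with $b^nc$. Let $y_k$ have as traces the prefixes of the words in $b^kc\{b,c\}^*$. The internal choice between $x_n$ and $y_k$ has every word as a trace exactly when $n=k$. However, any automaton as in Proposition 1 accepts two different processes $y_n,y_k$ from the same states, and so cannot define this property.

For simulation-like relations the situation is easier, since characteristic formulae [19] turn process atoms into μ-calculus formulae. Cleaveland and Lüttgen [7] combine processes with linear-time formulae, and Lüttgen and Vogler [16] combine them with safety properties under ready simulation. Cerone and Hennessy [5] characterize the formulae represented by may and must tests. Grumberg and Kurshan [11] study CTL\* formulae that depend only on the language of a structure. Our formulae need have no such property.

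Lange, Lozes, and Vargas Guzmán [14] express trace-like equivalences in a higher-order fixed point logic, for the purpose of model checking. A negated lower bound chooses a word before quantifying over paths, and so resembles the synchronization operators of Chatterjee and Doyen [6]. We know of no earlier decision procedure for the consistency of the specifications in Definition 1.

Our proofs borrow several ideas. Section 5.1 uses the signatures of Streett and Emerson [20]. Letting one player maintain a set of runs, and keep a best run for each state, comes from Bojańczyk's game [2] for the limitedness problem solved by Kirsten [13]. The elimination in Section 5.2 is in the spirit of the synthesis of pipelines by Pnueli and Rosner [18].

## 4 Two Constructive Conversions of Mixed Specifications into Schemes

A scheme prescribes the local shape of a process, a parity condition, and lower bounds on traces. It also lets each state carry a list of words, which its descendants inherit.

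The *head* of a nonempty word is $(\gamma,\mathrm{last})$ if the word is the single letter $\gamma$, and $(\gamma,\mathrm{more})$ if it is longer and begins with $\gamma$. For a list $\bar v$ of nonempty words, put $\partial_\tau\bar v=\bar v$. To form $\partial_\gamma\bar v$, keep the words with head $(\gamma,\mathrm{more})$, in order, and delete their first letters. The words retained in $\partial_\alpha\bar v$ are said to *survive* $\alpha$.

**Definition 2.** SCHEMES AND REALIZATIONS: A *scheme of width $m$* is a finite graph with edge labels in $\Gamma\cup\{\tau\}$. Its vertices are called *modes*, and some of them are initial. Each mode $q$ has:

- a priority $\mathrm{pr}(q)$;
- a set of *obligations*, each of which is a set of edges leaving $q$;
- a regular language $L(q)\subseteq\Gamma^*$;
- a list $h(q)$ of at most $m$ heads, which is empty if $q$ is initial.

A *realization* is a process over $\Gamma$ in which every state $s$ has a mode $q(s)$ and a list $\bar v(s)$ of nonempty words. The initial state has an initial mode, and:

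- **(R1)** Every transition follows an edge. For every obligation of $q(s)$, some transition from $s$ follows an edge of that obligation.
- **(R2)** The largest priority on every cycle is even.
- **(R3)** $L(q(s))\subseteq\mathrm{Tr}(s)$.
- **(R4)** The heads of $\bar v(s)$ are $h(q(s))$. If $s\xrightarrow{\alpha}s'$, then $\bar v(s')$ is $\partial_\alpha\bar v(s)$ followed by zero or more new words.

### 4.1 Constructing a Scheme for a Positive Specification

Let $f$ have the atoms $\mathsf{above}(P_i)$. Regard them as propositions $z_i$ and apply Proposition 1. We define a scheme $\mathcal S_f$ of width 0.

Its modes are the triples $(q,Z,D)$ with $(Z,D)\in\delta(q)$, together with a sink. The sink has priority 0, the empty language, and no edges or obligations. A triple has priority $\mathrm{pr}(q)$ and language $\bigcup_{z_i\in Z}O(P_i)$, and is initial if $q=q_0$. Let $Y$ be the set of labels occurring in $D$. The triple has the following obligations, and no edges besides theirs.

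- For each $(\alpha,q')\in D$, one obligation consists of edges to all the modes $(q',\cdot,\cdot)$. They are labeled $\tau$ if $\alpha=\tau$, and by all the letters of $\mathrm{step}(Y,\alpha)$ otherwise.
- For each $\gamma\in\mathrm{end}(Y)$, one obligation consists of a $\gamma$-edge to the sink.

For a mode $g=(q,Z,D)$ put $N(g)=\{O(P_i):z_i\notin Z\}$. For the sink put $N(g)=\emptyset$. A realization is *exact* if $K\not\subseteq\mathrm{Tr}(s)$ whenever $K\in N(q(s))$.

**Lemma 3.** *If $f$ is consistent, then $\mathcal S_f$ has an exact realization. Conversely, $f$ is consistent in each of the following cases:*

1. *$f$ is positive and $\mathcal S_f$ has a realization;*
2. *the semantics is single-valued and $\mathcal S_f$ has an exact realization.*

*Proof.* Give a process satisfying $f$ the valuation determined by the atoms, and take the labeled process of Proposition 1. Bisimilar states have the same observations, so its valuation is still the true one. Its observed form is an exact realization.

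Conversely, take a realization, delete the sink states, and replace each step letter by its action. By (R1), (R2), and Proposition 1, the resulting process satisfies $f$ under the valuation given by the components $Z$.

Each state has the enabled set $Y$ of its mode. Hence $O(s)$ contains the traces that $s$ had in the realization. By (R3), $z_i\in Z$ implies $s\models\mathsf{above}(P_i)$. Case 1 follows by monotonicity.

In Case 2, the set $O(s)$ equals the set of traces of $s$ in the realization. Exactness then shows that the valuation is the true one. ∎

### 4.2 Constructing a Scheme for an Arbitrary Specification

We enforce exactness by storing the missing traces as words. The point is that boundedly many words suffice at each state.

**Lemma 4.** *One can compute a scheme that has a realization if and only if $\mathcal S_f$ has an exact realization.*

*Proof.* Let $\mathcal K$ be the set of all derivatives of the languages $O(P_i)$, and let $m=|\mathcal K|$. These languages are prefix-closed. Put $\tau^{-1}K=K$.

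A new mode consists of a mode $g$ of $\mathcal S_f$, a list of $k\le m$ heads, and sets $\mathcal K_1,\dots,\mathcal K_k\subseteq\mathcal K$. We require that:

- the letter of the $j$-th head belongs to every language in $\mathcal K_j$;
- every language in $N(g)$ belongs to some $\mathcal K_j$.

An edge $g\xrightarrow{\alpha}g'$ lifts to an edge between two new modes over $g$ and $g'$ under two conditions:

- no head of the source is $(\alpha,\mathrm{last})$;
- if position $j$ is the $i$-th position surviving $\alpha$, then the target has an $i$-th set, which contains $\alpha^{-1}K$ for all $K\in\mathcal K_j$.

Each obligation becomes the set of lifts of its edges. Priorities and languages are those of $g$. Finally, we add a fresh initial mode with no heads, priority 0, and the empty language. Its one obligation consists of $\tau$-edges to all the modes over initial modes of $\mathcal S_f$.

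A realization of this scheme yields one of $\mathcal S_f$: start at a successor of the initial state and forget the added data. To prove exactness, let $K\in\mathcal K_j$ at a state $s$, and let $v$ be the $j$-th word of $s$. Let $u$ be the longest prefix of $v$ that is a trace of $s$, and follow a path with trace $u$. By the first condition on edges, the word survives every step, so $u\ne v$. At the end of the path its set contains $u^{-1}K$. The next letter $\gamma$ of $v$ therefore belongs to $u^{-1}K$. Thus $u\gamma\in K\setminus\mathrm{Tr}(s)$.

Conversely, take an exact realization. Fix a word $w(s,K)\in K\setminus\mathrm{Tr}(s)$ for every state $s$ and every $K\in N(q(s))$. We annotate states with lists of words and their sets of languages, starting with the empty list. Along a transition we keep the surviving words and take derivatives of their languages. On arrival at $s$ we consider each $K\in N(q(s))$ in turn:

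- if some word of the list belongs to $K$, we add $K$ to its set;
- otherwise we append $w(s,K)$, with the set $\{K\}$.

Every listed word belongs to all its languages and is not a trace of the current state. This gives the conditions on modes and edges.

Moreover, each listed word has a language containing no earlier word of the list. This is true when the word is appended, and derivatives preserve it. Since each such language contains its own word, these languages are pairwise different. Hence no list has more than $m$ words.

All the words are suffixes of the finitely many $w(s,K)$. The reachable annotated states, with a fresh initial state, therefore form a finite realization. ∎

## 5 Mixed Specifications Are Decidable for Stable Failures but Not for Failure Traces

**Theorem 5.** *The following hold over finite-state processes, with the finite set of actions given as part of the input.*

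1. *For every single-valued semantics, consistency and entailment of mixed specifications are decidable. This includes traces, stable failures, readiness, and ready traces.*
2. *For every semantics, including failure traces, consistency of positive mixed specifications is decidable in elementary time.*
3. *For failure traces, consistency and entailment of arbitrary mixed specifications are undecidable. This holds even if the only fixed points are the CTL operators $\mathsf{AG}$ and $\mathsf{AU}$ along one action.*

*Proof.* Item 2 follows from Lemma 3 and Lemma 7 (Section 5.1).

For Item 1, Lemmata 3 and 4 reduce consistency to the realizability of a scheme. Repeated use of Lemma 8 (Section 5.2) reduces its width to 0, and Lemma 7 applies.

Item 3 is Lemma 9 (Section 5.3), together with the fact that $f$ is inconsistent exactly when it entails false. ∎

Satisfaction of a mixed specification by a given process is decidable, since the atoms are inclusions of regular languages. Once a specification is known to be consistent, an implementation can therefore be computed.

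**Corollary 6.** *Let $g$ be a CTL, CTL\*, or μ-calculus formula. The following problems are decidable.*

1. *For any semantics and processes $P,P'$: does every finite-state process $p$ with $P\sqsubseteq p\sqsubseteq P'$ satisfy $g$?*
2. *For a context $C$ as in Proposition 2 and a mixed specification $f$, where $f$ is positive or the semantics is single-valued: does $C[p]\models g$ hold for every finite-state process $p\models f$?*

*Proof.* Test the consistency of $\mathsf{above}(P)\wedge\mathsf{below}(P')\wedge\neg g$ and of $f\wedge\neg(g/C)$, respectively. ∎

### 5.1 From Schemes of Width Zero to Finite Games

**Lemma 7.** *Realizability of schemes of width 0 is decidable in elementary time.*

*Proof.* We define a game between Builder and Tester. A position is a pair $(T,L)$, where $T$ is a nonempty set of modes and $L$ is empty or a derivative of some $L(q)$. Builder claims that states with modes in $T$ jointly have all the words of $L$ as traces. She begins by choosing $(\{q\},\emptyset)$ with $q$ initial.

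In each round, every mode of the new position is *linked* to one mode of the old position. A link is either an edge of the scheme or an identity link between equal modes. Tester chooses one of three moves.

1. He picks $q\in T$ and an obligation of $q$. Builder picks an edge $q\to q'$ in it. The new position is $(\{q'\},\emptyset)$, linked by that edge.
2. He picks $q\in T$. The new position is $(\{q\},L(q))$, with an identity link.
3. If $L$ contains a nonempty word, he may request an update. Builder then has two options:
   - She makes a *silent update* to some $(T',L)$, using $\tau$-edges and identities as links.
   - She asks Tester for a letter $\gamma$ with $\gamma^{-1}L\ne\emptyset$, and moves to some $(T',\gamma^{-1}L)$, using $\gamma$-edges as links.

Builder loses if she cannot move, or if from some point on every round is a silent update. She also loses if some chain of links contains infinitely many edges and the largest priority that these edges enter infinitely often is odd. Otherwise she wins.

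An automaton can guess a losing chain, so the winning condition is ω-regular. By Proposition 2, it suffices to show that Builder wins exactly when a realization exists.

*From a strategy to a realization.* Fix a finite-memory winning strategy. A *configuration* is a reachable pair of a position and a memory state. The states of the realization are the pairs $(\kappa,q)$, where $q$ is a mode in the configuration $\kappa$. The strategy induces links between these pairs. We put an $\alpha$-transition wherever there is a sequence of zero or more identity links followed by one link along an $\alpha$-edge.

Move 1 gives (R1). A cycle with odd largest priority could be repeated forever in a play consistent with the strategy, so (R2) holds.

For (R3), take a state $(\kappa,q)$ and a word $w\in L(q)$. Let Tester make move 2 at $q$, and then request updates, supplying the letters of $w$. Builder cannot make silent updates forever, so all of $w$ is consumed. The resulting set of modes is nonempty. Following links backward from any of its members gives a path from $(\kappa,q)$ with trace $w$.

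*From a realization to a strategy.* For odd $i$, let $\rho_i(s)$ be the largest number of times that a path from $s$ can enter priority $i$ without entering a larger priority. This number is finite by (R2). Order the vectors $\rho(s)$ lexicographically, with larger priorities more significant. Write $\rho^{\ge c}$ for the components with index at least $c$. If $s\to s'$ and $s'$ has priority $c$, then
$$\rho^{\ge c}(s)\ \ge\ \rho^{\ge c}(s'),\quad\text{strictly if $c$ is odd.}\tag{1}$$

At position $(T,L)$, Builder keeps a set $F$ of states whose modes are exactly $T$ and whose traces jointly include $L$. The *leader* of $q\in T$ is a member of $F$ of mode $q$ with the **largest** vector $\rho$.

In move 1 she follows a suitable transition of the leader and keeps only its target. In move 2 she keeps only the leader, which suffices by (R3). In move 3 she makes a silent update, adding the $\tau$-successors of $F$, if $F$ is not closed under $\tau$-transitions. Otherwise she asks for $\gamma$ and replaces $F$ by its $\gamma$-successors, whose traces include $\gamma^{-1}L$. Since the realization is finite, she never makes silent updates forever.

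In an update, every new leader is either retained from $F$ or reached by a transition from some $s\in F$. Builder uses the corresponding identity or edge as the link. The old leader of the mode of $s$ has a vector at least $\rho(s)$. Thus the leaders satisfy (1) along every edge link, and their vectors do not increase along identity links.

Suppose that the largest priority entered infinitely often on a chain is an odd number $c$. Then $\rho^{\ge c}$ eventually never increases along the chain, and it decreases infinitely often. This is impossible, so Builder wins. ∎

### 5.2 Converting a Scheme into a Narrower Scheme

Call a mode or a state of a scheme of width $m$ *full* if it has $m$ heads. No word can be added below a full state until some word is lost, and all $m$ words survive only along a common prefix. We will replace this whole region by a single path of summaries. Along a single path the last word need not be stored, because it can be chosen one letter at a time.

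**Lemma 8.** *From a scheme $\mathcal S$ of width $m\ge1$ one can compute a scheme $\mathcal S'$ of width $m-1$ that is realizable if and only if $\mathcal S$ is.*

*Proof.* Adding 2 to all priorities, assume that they are at least 2. Let $\mathcal L$ be the finite set of derivatives of the languages $L(q)$.

*Summaries.* A *tagged mode* is a pair $(q,c)$, where $c$ is a priority of $\mathcal S$. Tagged states are defined likewise. The tag will record the largest priority seen since entering the region.

A *summary* is a pair $\sigma=(R,\Phi)$. Here $R$ is a set of tagged modes, and $\Phi$ is a set of pairs $(T,L)$ with $T\subseteq R$ and $L\in\mathcal L$, such that $T=\emptyset$ implies $L=\emptyset$. A set $F$ of tagged states *fits* $\sigma$ if:

- its tagged modes are exactly $R$;
- for every $(T,L)\in\Phi$, the traces of its members with tagged mode in $T$ jointly include $L$.

*The summary of $F$* is the summary with the largest $\Phi$ that $F$ fits.

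*Slices.* Consider a triple $B=(h,\sigma,(\sigma_\gamma)_{\gamma\in\Gamma})$. Here $h$ is a list of $m$ heads, $\sigma=(R,\Phi)$ is a summary with $R\ne\emptyset$, and each $\sigma_\gamma=(R_\gamma,\Phi_\gamma)$ is a summary.

A *slice* for $B$ is a finite graph whose vertices are labeled by tagged modes with head list $h$. It has $\tau$-transitions between vertices, and $\gamma$-transitions, called *stubs*, from vertices to elements of $R_\gamma$. It satisfies (R1) and (R2). The tag at the target of each transition is the maximum of the source's tag and the target's priority.

For $T\subseteq R$, let $V(T)$ be the set of vertices with label in $T$. For a set $U$ of vertices, let $U_\gamma$ be the set of ends of the $\gamma$-stubs that leave vertices reachable from $U$ by zero or more $\tau$-transitions. Say that $U$ *supports* $L$ if $(U_\gamma,\gamma^{-1}L)\in\Phi_\gamma$ for every $\gamma$. A slice must also satisfy:

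- **(S1)** Every element of $R$ labels a vertex, and $V(R)_\gamma=R_\gamma$ for all $\gamma$.
- **(S2)** For each vertex $x$ of mode $q$, the set $\{x\}$ supports $L(q)$.
- **(S3)** $V(T)$ supports $L$ for every $(T,L)\in\Phi$.

The existence of a slice is decidable. Add a root pointing to $V(R)$, discard unreachable vertices, and regard labels and stubs as propositions. The requirements are then built from local conditions, reachability conditions, and a parity condition on all paths. They form a μ-calculus formula, so Proposition 2(1) applies.

To *glue* a slice to sets $F_\gamma$ of tagged states, replace each $\gamma$-stub by transitions to all the members of $F_\gamma$ with the tagged mode at its end. Gluing has two properties.

- **(G1)** If the tagged modes of $F_\gamma$ are exactly $R_\gamma$, then every member of $F_\gamma$ is reachable from $V(R)$ with trace $\gamma$.
- **(G2)** If every $F_\gamma$ fits $\sigma_\gamma$, then all the vertices satisfy (R3), and $V(R)$ fits $\sigma$.

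Property (G1) follows from (S1). For (G2), suppose that $U$ supports $L$. Every member of $F_\gamma$ with tagged mode in $U_\gamma$ is reachable from $U$ with trace $\gamma$, and these members cover $\gamma^{-1}L$. So the traces of $U$ include every nonempty word of $L$. The sets in (S2) and (S3) are nonempty whenever $L$ is, which accounts for the empty word.

*The new scheme.* We keep the non-full modes of $\mathcal S$ and add four kinds of modes. Unless stated otherwise, they have priority 1 and the empty language. Below, $h'$ ranges over lists of fewer than $m$ heads, and is the head list of the mode in which it appears.

- An *exit* $E(h',q,c)$ has priority $c$ and an obligatory $\tau$-edge to $q$.
- A *check* $C(h',T,L)$ has language $L$ and optional $\tau$-edges to $E(h',q,c)$ for $(q,c)\in T$.
- A *gate* $G(h',R,\Phi)$ has an obligatory $\tau$-edge to each $E(h',q,c)$ with $(q,c)\in R$, and to each $C(h',T,L)$ with $(T,L)\in\Phi$.
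- A *block* is a triple $B=(h,\sigma,(\sigma_\gamma))$ that has a slice. Its heads are the first $m-1$ entries of $h$. For each $\gamma$ with $R_\gamma\ne\emptyset$ it has one obligation, consisting of $\gamma$-edges. If all $m$ positions of $h$ survive $\gamma$, these lead to all blocks with second component $\sigma_\gamma$. If exactly $k<m$ positions survive, they lead to all gates $G(h',R_\gamma,\Phi_\gamma)$ with $|h'|=k$.

An *entry block* for a full mode $q$ is a block with $R=\{(q,\mathrm{pr}(q))\}$. Every remaining edge into a full mode $q$, including an edge from an exit, is replaced by edges to all the entry blocks for $q$. The same replacement is made inside obligations. This defines $\mathcal S'$.

*From a realization of $\mathcal S$ to one of $\mathcal S'$.* Keep the non-full states. For every full state $y$, construct a chain of blocks as follows, starting with $F=\{(y,\mathrm{pr}(q(y)))\}$.

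The members of $F$ have a common list $\bar v$ of $m$ words. Close $F$ under $\tau$-transitions, updating tags, and let $F_\gamma$ be the set of tagged $\gamma$-successors of the closure. The closure is a slice for the heads of $\bar v$ and the summaries of $F$ and the $F_\gamma$. Indeed, if the traces of a set $U$ of vertices include $L$, then $\gamma^{-1}L$ is covered by members of $F_\gamma$ with tagged mode in $U_\gamma$. So $U$ supports $L$.

Create a block state for this triple, carrying the first $m-1$ words of $\bar v$. For each nonempty $F_\gamma$, give it one $\gamma$-successor:

- If all $m$ words survive $\gamma$, continue the chain with $F_\gamma$. The words get shorter, so the chain is finite.
- Otherwise create a gate, its checks, and one exit for each $(s,c)\in F_\gamma$, all carrying $\partial_\gamma\bar v$. Connect them by all the edges allowed, and let the exit for $(s,c)$ lead to $s$.

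Finally, redirect each transition into a full state to the first block of its chain.

Conditions (R1) and (R4) hold by construction. A passage from the first block of $y$ to the exit for $(s,c)$ corresponds to an old path from $y$ to $s$ with largest priority $c$. Hence every new cycle corresponds to an old closed walk with the same largest priority, which gives (R2).

Every old path is matched by a new path with the same trace, starting at the same state or at its first block. This gives (R3) at the retained states and at the checks.

*From a realization of $\mathcal S'$ to one of $\mathcal S$.* A block state may now have several successors for one letter. They may disagree about the omitted word, so we separate them.

A *resolution* of an entry block state chooses one successor for each of its outgoing letters, and continues in this way from a chosen successor that is a block. At most one letter leads to blocks, so a resolution is a chain of blocks with gates attached. Blocks have priority 1, so no cycle consists only of blocks. There are therefore finitely many resolutions, all finite.

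For each resolution, take a fresh slice for each of its blocks. The vertices of a slice carry the $m-1$ words of their block, followed by an $m$-th word defined backward along the chain. If the $m$-th head is $(\gamma,\mathrm{last})$, this word is $\gamma$. If the head is $(\gamma,\mathrm{more})$, the word is $\gamma w$, where $w$ is:

- the $m$-th word of the next slice, if the chosen $\gamma$-successor is a block;
- the last word of the chosen $\gamma$-successor, if this is a gate;
- any nonempty word, if there is no $\gamma$-successor.

In the second case the gate has exactly one new word. Thus, if a slice carries $\bar v$, the next slice or gate along any letter $\gamma$ carries exactly $\partial_\gamma\bar v$.

Keep the states whose modes belong to $\mathcal S$, and let each *represent* itself. An entry block state is represented by the vertices $V(R)$ of the first slices of all its resolutions. Replace each transition from a retained state by transitions to all the representatives of its target.

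The *family* of a gate consists of all $(x,c)$ such that $x$ represents a successor of an exit of priority $c$, reached from the gate directly or through a check. Glue each slice, along each letter, to $V(R)$ of the next slice, to the family of the chosen gate, or to the empty set, as appropriate. In every case the tagged modes are exactly $R_\gamma$. The result is finite and satisfies (R1) and (R4).

A cycle inside one slice satisfies (R2). Any other cycle projects to a closed walk in the realization of $\mathcal S'$. The tags ensure that the two have the same largest priority, so (R2) holds.

We claim that every trace of a retained state, or of an entry block state, is a trace of one of its representatives. Use induction on the length of a path with that trace. For a retained state the step is immediate. For an entry block, choose a resolution that follows the path up to its first gate, or to its end if it meets no gate.

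If the path continues past an exit of that gate, the induction hypothesis supplies a member of the gate's family having the remaining trace. Applying (G1) backward along the chain, we reach that member from a representative of the entry block, with the required letters. If the path ends earlier, apply the same argument to any member of the last set $V(R)$ or family reached. This proves the claim.

The claim gives (R3) at retained states. Together with (R3) at the checks, it also shows that the family of every gate fits its summary. Applying (G2) backward along each chain gives (R3) at all the slice vertices. ∎

### 5.3 From Counter Machines to Failure Trace Specifications

A failure trace can ignore a refusal at one step and insist on a refusal at the next. We use this freedom to compare the lengths of two neighbouring branches while excluding all the others.

**Lemma 9.** *For failure traces, consistency is undecidable, even when the only fixed points are $\mathsf{AG}$ and $\mathsf{AU}$ along one action.*

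*Proof.* Consider a deterministic two-counter machine. At each nonhalting location, the two zero tests determine the next location and increments $d_1,d_2\in\{-1,0,1\}$. A zero counter is never decremented. It is undecidable whether such a machine halts from zero counters [17].

The actions are $a$, $r_1$, $r_2$, $c_{l,\pi}$, and $e_{\pi,d}$, where $l$ is a location, $\pi\in\{0,1\}$, and $d\in\{-1,0,1\}$. All paths and temporal operators below follow $a$. The other actions only mark states. Put $B_j=\{a,r_j\}$, let $H$ consist of $a$ and all the $e_{\pi,d}$, and put
$$H_{\pi,0}=H\setminus\{e_{\pi,0}\},\qquad H_{\pi,1}=H\setminus\{e_{\pi,1}\},\qquad H_{\pi,-1}=\{a,e_{\pi,0},e_{\pi,1}\}.$$

A *$(j,\pi)$-rod of value $n$* is an infinite $a$-path whose sequence of enabled sets is
$$B_j\;B_j\;H^n\;H_{\pi,-1}\;H_{\pi,0}\;H_{\pi,1}\;H^\omega.$$
Number its positions from 1. The action $e_{\pi,d}$ is disabled:

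- on a $(j,\pi)$-rod of value $n$, exactly at positions $1$, $2$, and $n+4+d$;
- on a $(j,1-\pi)$-rod of value $n'$, exactly at positions $1$, $2$, and $n'+3$.

Using a set to abbreviate the modal formula saying that it is the enabled set, define
$$\mathrm{Rod}_{j,\pi}=B_j\wedge[a]\Bigl(B_j\wedge[a]\,\mathsf A\bigl[H\ \mathsf U\ \bigl(H_{\pi,-1}\wedge[a](H_{\pi,0}\wedge[a](H_{\pi,1}\wedge[a]\mathsf{AG}\,H))\bigr)\bigr]\Bigr).$$
This says that every maximal $a$-path is a $(j,\pi)$-rod.

A *control state* of type $(l,\pi)$ has enabled set $\{a,c_{l,\pi}\}$. Its *$j$-rods* are the $(j,\pi)$-rods starting at its $a$-successors. At such a state, let
$$\mathrm{zero}_j=\langle a\rangle(B_j\wedge\langle a\rangle\langle a\rangle H_{\pi,-1}).$$

The process $P_{j,\pi,d}$ has initial state $p_0$ and transitions
$$p_0\xrightarrow{a}p_1\xrightarrow{a}p_2\xrightarrow{a}p_3,\qquad p_3\xrightarrow{a}p_3,\qquad p_2\xrightarrow{r_j}p_4,\qquad p_3\xrightarrow{e_{\pi,d}}p_4.$$
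Every state except $p_2$ also has a $\tau$-loop, so refusals are observable only at $p_2$.

The specification requires that the initial state is a control state with the initial location, parity 0, and $\mathrm{zero}_1\wedge\mathrm{zero}_2$. It requires that a halting control state is reachable. At every reachable control state of type $(l,\pi)$, it requires:

1. Every $a$-successor is a control state or satisfies $\mathrm{Rod}_{1,\pi}$ or $\mathrm{Rod}_{2,\pi}$. Both kinds of rod occur.
2. If $l$ is not halting, let $l',d_1,d_2$ be determined by $l$ and the truth values of $\mathrm{zero}_1,\mathrm{zero}_2$. There is a control successor, all control successors have type $(l',1-\pi)$, and $\neg\mathsf{above}(P_{j,\pi,d_j})$ holds for $j=1,2$.

Consider a nonhalting control state $x$ at which, and at whose control successors, the structural parts of these requirements hold. Every observation of $P_{j,\pi,d}$ not ending in $e_{\pi,d}$ is produced along any $j$-rod of $x$. Smaller refusals are easier to observe, so $x\models\mathsf{above}(P_{j,\pi,d})$ exactly when $O(x)$ contains all the words
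$$(\bullet,a)\,(\bullet,a)\,(A\setminus B_j,a)\,(\bullet,a)^{k-3}\,(\bullet,e_{\pi,d}),\qquad k\ge3.$$

Two steps from $x$, the states refusing $A\setminus B_j$ are exactly the second states of its $j$-rods and the first states of the $j$-rods of its control successors. The negated atom is therefore equivalent to the following statement.

> (∗) For some $k\ge3$, the action $e_{\pi,d}$ is disabled at position $k$ of every $j$-rod of $x$, and at position $k-1$ of every $j$-rod of its control successors.

Suppose that the machine halts. Take a path of control states following its run, with alternating parities. Attach to each state one rod per counter, having the current value and ending in a self-loop. Let all marking actions lead to a deadlocked state. For a counter of value $n$, statement (∗) holds with $k=n+4+d$. This finite process satisfies the specification.

Conversely, suppose that a process satisfies the specification. Take a shortest $a$-path to a halting control state. It consists of control states, since rods never lead to them. We show by induction that each state on it has the correct location and, for each $j$, some $j$-rod with the correct counter value. This is true initially.

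Suppose it holds at a nonhalting state $x$, with value $n$ for counter $j$. By (∗), all the $j$-rods of $x$ have value $k-4-d_j$, which must be $n$. Hence both zero tests are correct, and so are $l'$ and the increments. It follows that $k=n+d_j+4\ge4$. The second half of (∗) now gives $k-1=n'+3$ for every $j$-rod of the next control state. Thus $n'=n+d_j$.

The path therefore follows the run of the machine, which halts. ∎

## 6 Conclusions

Logical and algebraic specifications cannot in general be converted into one another, but they can be analysed together. For finite-state processes under traces, stable failures, readiness, or ready traces, the two may be combined with arbitrary negation and recursion without losing decidability. Under failure traces, consistency is decidable for positive specifications and undecidable in general.

Corollary 6 addresses the motivation of [3] directly. Its first part, with $P=P'$, decides which branching-time properties follow from complete knowledge of a system's test outcomes. Its second part covers a protocol whose end points are given as processes and whose medium is specified logically: we can decide whether a global temporal property holds for every admissible finite-state medium.

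Several questions remain. Each application of Lemma 8 increases the size of the scheme at least exponentially, so our general algorithm is non-elementary, and we have proved no matching lower bound. We have not treated infinite-state implementations, for which consistency is a different notion: an infinitely branching machine meets the specification of Example 1. It would also be useful to know which networks with several unknown components admit a similar decision procedure.
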